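# BREAKPOINTS OF THE PRIMAL-DUAL PATH FOR OBSTACLE PROBLEMS IN FUNCTION SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Moreau–Yosida path of the obstacle problem for the Laplacian is studied on smooth bounded domains in $\mathbb R^n$. The load is smooth, the obstacle is positive on the boundary and cuts the unconstrained solution, and the shift is nonnegative and superharmonic. Parameters for which the active set stays away from the boundary are considered. Such a parameter is called singular if the function defining the active set has a critical zero. For obstacles and shifts of class $C^k$, $k\ge2$, the singular parameters are shown to have local box dimension at most $\min(1,n/k)$, and this bound is sharp. Strict complementarity is not needed. For $C^\infty$ data it follows that, off a closed set of dimension zero, the free boundary and the value functional are $C^\infty$ and the semismooth Newton method converges locally quadratically. A nonempty compact subset of $(0,\infty)$ is the singular support of the value functional of such a smooth problem with zero shift if and only if it has box dimension zero.

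**Key words.** path-following methods, obstacle problem, value functional, Sard theorem, semialgebraic approximation

**AMS subject classifications.** 49M15, 35R35, 58K05, 14P10

**1. Introduction.** Path-following methods approximate the obstacle problem with constraint $y\le\psi$ by the problems

$$(P_\gamma)\qquad V(\gamma)=\min_{y\in H_0^1(\Omega)}\ \int_\Omega \Big(\frac12|\nabla y|^2-fy+\frac1{2\gamma}\big|(\bar\lambda+\gamma(y-\psi))^+\big|^2\Big),$$

where the shift $\bar\lambda\ge0$ is fixed and $\gamma\to\infty$. Hintermüller and Kunisch [9] base the update of $\gamma$ on differentiability properties of the minimizers $y_\gamma$ and of $V$. They prove that $V$ is differentiable, and that it is twice differentiable wherever the zero set of

$$z_\gamma=y_\gamma-\psi+\bar\lambda/\gamma$$

has measure zero. This function determines the active set $\{z_\gamma>0\}$.

After discretization the path is piecewise rational, with finitely many breakpoints. We ask what the breakpoints are in function space. Call $\gamma$ *singular* if $z_\gamma$ and $\nabla z_\gamma$ have a common zero. How large can the set $\Sigma$ of singular parameters be, and where can $V$ fail to be smooth?

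Formally, $\Sigma$ is the set of critical values of the function which assigns to $x$ the parameter at which $x$ becomes inactive. Sard's theorem does not apply, however. It requires $n$ derivatives in $\mathbb R^n$; see [14]. Even for analytic data, $y_\gamma$ fails to be $C^3$ at every regular zero of $z_\gamma$, because $\Delta y_\gamma=\gamma z_\gamma^+-f$.

We show that this loss of smoothness has no effect on the dimension bound. Under assumption (A) below, with $\psi,\bar\lambda\in C^k$, compact parts of $\Sigma$ have box dimension at most $n/k$. This is Yomdin's bound [15] for the critical values of a $C^k$ function. For $C^\infty$ data the dimension is zero, and $V$ is $C^\infty$ off $\Sigma$. Conversely, every nonempty compact set in $(0,\infty)$ of box dimension zero is the singular support of $V$ for suitable smooth data. The same examples show that Proposition 4.6(a) of [9], which asserts the existence of $\ddot V$ at every $\gamma$ when $\bar\lambda=0$, needs the measure-zero hypothesis of part (b) of that proposition.

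The closest results known to us concern Schaeffer's conjecture for the unregularized equation $\Delta u=\chi_{\{u>0\}}$. Almost every member of a suitably monotone family of solutions has a smooth free boundary if $n=2$ [13] or $n\le4$ [7], and recent preprints treat $n=5$ [11] and $n=6$ [8]. These works analyze blow-ups and depend on the nonvanishing right-hand side. Our equation is a different one, its solutions change sign, and its right-hand side may vanish on large sets. For equations of this type, smoothness of the interface at points where the gradient does not vanish goes back to [12].

We follow Yomdin's principle [15, 16] that Sard-type theorems come from approximation by semialgebraic functions of low complexity. The main step is to construct such approximations of $z_\gamma$ across its unknown, possibly singular, zero set. We use a Picard iteration which alternates integration with taking positive parts. The known class of functions that is stable under exact integration [5] is not stable under taking positive parts, so we prove an approximate integration theorem with polylogarithmic complexity. It uses holomorphic charts of the kind developed by Yomdin [17] and by Binyamini and Novikov [4].

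The assumptions are collected in section 2, and the integration theorem is proved in section 3. The size of $\Sigma$ is estimated in section 4. Section 5 treats the regular parameters, and section 6 contains the converse results.

**2. Problem statement and the singular parameters.** Let $n\ge1$ and $2\le k\le\infty$, and let $\hat y=(-\Delta)^{-1}f$ be the unconstrained solution. Inverses refer to homogeneous Dirichlet conditions. Our assumption is

$$\text{(A)}\qquad\begin{cases}\Omega\subset\mathbb R^n\text{ is a bounded connected domain with }C^\infty\text{ boundary},\\ f\in C^\infty(\bar\Omega),\quad \psi,\bar\lambda\in C^k(\bar\Omega),\quad \bar\lambda\ge0,\quad -\Delta\bar\lambda\ge0,\\ \psi>0\text{ on }\partial\Omega,\quad \hat y>\psi\text{ somewhere in }\Omega.\end{cases}$$

This includes the infeasible case $\bar\lambda=0$ of [9] and the feasible case with a constant shift $\bar\lambda\ge\max(f+\Delta\psi)^+$. Shifts which are not superharmonic are not treated.

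The optimality condition for $(P_\gamma)$ is $-\Delta y_\gamma+\gamma z_\gamma^+=f$. Hence $y_\gamma\le\hat y$, so $z_\gamma^+$ is bounded and $y_\gamma\in W^{2,p}(\Omega)$ for all $p<\infty$. The function $z_\gamma$ is the unique solution of

$$-\Delta z+\gamma z^+=F_\gamma:=f+\Delta\psi-\gamma^{-1}\Delta\bar\lambda,\qquad z=\gamma^{-1}\bar\lambda-\psi\ \text{ on }\partial\Omega.\tag{1}$$

It is negative on $\partial\Omega$ for $\gamma>\gamma_*:=\max_{\partial\Omega}\bar\lambda/\psi$. Note that $\gamma_*=0$ if $\bar\lambda=0$.

DEFINITION 2.1. *Let $S_\gamma^\circ=\{x\in\Omega:z_\gamma(x)=0\}$. The set of singular parameters is*

$$\Sigma=\{\gamma>\gamma_*:\ \nabla z_\gamma(x)=0\text{ for some }x\in S_\gamma^\circ\}.$$

*All other $\gamma>\gamma_*$ are called regular.*

For bounded $K\subset\mathbb R$, let $N(K,\varepsilon)$ be the least number of intervals of length $\varepsilon$ that cover $K$. The (upper) box dimension is

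$$\dim K=\limsup_{\varepsilon\to0}\frac{\log N(K,\varepsilon)}{\log(1/\varepsilon)}.$$

It dominates the Hausdorff dimension. We set $\dim\emptyset=0$.

LEMMA 2.2. *Assume* (A). *Let $I=[\alpha,\beta]\subset(\gamma_*,\infty)$, and let $\Omega'\subset\Omega$ be compact. There are $c,C>0$ such that for $\gamma<\gamma'$ in $I$,*

$$\|z_\gamma-z_{\gamma'}\|_{C^1(\bar\Omega)}\le C(\gamma'-\gamma),\qquad z_\gamma-z_{\gamma'}\ge c(\gamma'-\gamma)\ \text{ on }\Omega'.\tag{2}$$

*The sets $S_\gamma^\circ$, $\gamma\in I$, lie in a compact set $\Omega_I\subset\Omega$, and $\Sigma\cap I$ is closed.*

*Proof.* The difference $w=z_\gamma-z_{\gamma'}$ equals $(1/\gamma-1/\gamma')\bar\lambda$ on $\partial\Omega$ and satisfies

$$-\Delta w+qw=(\gamma'-\gamma)z_{\gamma'}^+-(1/\gamma-1/\gamma')\Delta\bar\lambda\tag{3}$$

with $0\le q\le\gamma$. The maximum principle gives $0\le w\le C(\gamma'-\gamma)$, and $W^{2,p}$ estimates give the first inequality. Since $z_\gamma$ decreases in $\gamma$, we also have $(-\Delta+\beta)w\ge(\gamma'-\gamma)z_\beta^+$. If $z_\beta^+$ vanished identically, then $\hat y=y_\beta\le\psi$, contrary to (A). Thus $(-\Delta+\beta)^{-1}z_\beta^+>0$ in $\Omega$, which proves the second inequality. The remaining assertions follow by continuity and compactness. $\square$

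**3. Approximation of parameter integrals.** A subset of $\mathbb R^m$ has *complexity at most $D$*, where $D\ge2$, if membership in it is determined by the signs of at most $D$ real polynomials of degree at most $D$. Their coefficients are unrestricted. The complexity of a function is that of its graph.

We use quantifier elimination in the following form [2, Chapters 11 and 14]. A set defined by a fixed first-order formula from real constants and sets of complexity at most $D$ has complexity at most $D^C$, where $C$ depends only on the formula. In particular, such a subset of $\mathbb R$ consists of at most $D^C$ points and intervals.

In this section $C$ and $c$ depend only on the numbers of variables, and $0<\varepsilon\le1/4$.

PROPOSITION 3.1. *Let $F:[0,1]^{m+m'}\to\mathbb R$ have complexity at most $D$, and let its supremum norm and Lipschitz constant be at most $L$, where $L\ge1$. Then*

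$$\Phi(x)=\int_{[0,1]^{m'}}F(x,t)\,dt$$

*is uniformly within $\varepsilon$ of an $L$-Lipschitz function of complexity at most $(D\log(L/\varepsilon))^C$.*

The proof requires some preparation. Put $\Lambda=D\log(1/\varepsilon)$, and let $\mathbb D\subset\mathbb C$ be the open unit disc. A *chart* is a holomorphic map $\phi:\mathbb D^m\to\mathbb C^m$ which is real at real points and has components bounded by $6$. It need not be injective. Its *core* is $\phi([-\frac12,\frac12]^m)$. It *avoids* a polynomial $P$ if $P\circ\phi$ has no zero. For $\theta\le\frac18$, the core is covered by the cores of $C\theta^{-m}$ charts $w\mapsto\phi(a+\theta w)$ with $a\in[-\frac12,\frac12]^m$. We call these a *refinement* of $\phi$.

Schottky's theorem, applied on complex lines through the origin, gives the following fact.

(S) *If a holomorphic function on $\mathbb D^m$ omits $0$ and $1$ and has modulus at most $6$ somewhere on $\frac34\overline{\mathbb D}{}^m$, then it is bounded on that set by an absolute constant $M\ge6$.*

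For a real polynomial $P(x,t)\ne0$ of degree at most $D$, with $t$ scalar, let $P^\sharp$ be the squarefree part of $t(t-1)P$. Let $\pi P$ be the resultant of $P^\sharp$ and $\partial_tP^\sharp$ with respect to $t$. It is a nonzero real polynomial in $x$ of degree at most $D^C$. Where it does not vanish, $P^\sharp(x,\cdot)$ has full degree and simple roots. Hence, if $\phi$ avoids $\pi P$, the roots of $P^\sharp(\phi(w),\cdot)$ are holomorphic functions of $w\in\mathbb D^m$ which are nowhere equal to each other. Two of them are the constants $0$ and $1$, so (S) applies to all the others.

LEMMA 3.2. *Let $\phi$ avoid $\pi P$. There is a refinement with at most $\Lambda^C$ members, each of which, again denoted by $\phi$, has the following property. There are holomorphic functions $b_0\equiv0,b_1,\dots,b_N\equiv1$ on $\mathbb D^m$, with $N\le\Lambda^C$, which are bounded by $2$ and real at real points. The indices $0\le l<N$ are divided into good and bad ones. For good $l$,*

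$$\phi_l(w,s)=\big(\phi(w),\ (\tfrac12-s)b_l(w)+(\tfrac12+s)b_{l+1}(w)\big)$$

*is a chart avoiding $P$, and $\sum_{l\ \mathrm{bad}}|b_{l+1}-b_l|\le\varepsilon$.*

*Proof.* Let $\delta=c(\varepsilon/D)^2$. Call a root $\zeta$ *far* if $|\zeta|>6$ throughout $\frac34\overline{\mathbb D}{}^m$, and *near* otherwise. By (S), near roots are bounded by $M$ on that set.

Let $q$ be the difference of two distinct near roots. Then $\log(6M/q)$ has positive real part on $\frac34\mathbb D^m$. Carathéodory's inequality gives, on $\frac58\mathbb D^m$,

$$|\nabla q|\le C|q|\log(6M/|q|)\le C\log(1/\delta)\,(|q|+\delta).$$

Refine with $\theta=c/\log(1/\delta)$. By Gronwall's inequality, on each new chart all these differences satisfy

$$|q(w)-q(0)|\le\tfrac1{100}(|q(0)|+\delta),\qquad w\in\mathbb D^m.\tag{4}$$

Fix one of the new charts. For $t\in[0,1]$ choose a near root $\zeta_t$ which minimizes $|t-\zeta(0)|$, and denote the minimum by $d(t)$. The function $\zeta_t^*(w)=\overline{\zeta_t(\bar w)}$ is also a minimizing near root. Define

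$$B_t(w)=t+\tfrac12\big(\zeta_t(w)-\zeta_t(0)+\zeta_t^*(w)-\zeta_t^*(0)\big).$$

This function is real at real points, and $B_0\equiv0$, $B_1\equiv1$. For every near root $\zeta$, both $\zeta_t(0)$ and $\zeta_t^*(0)$ are within $2|t-\zeta(0)|$ of $\zeta(0)$. Thus (4) gives

$$\big|B_t(w)-\zeta(w)-(t-\zeta(0))\big|\le\tfrac1{100}\big(2|t-\zeta(0)|+\delta\big).\tag{5}$$

The choice $\zeta\equiv0$ shows that $|B_t|\le2$.

Set $t_0=0$ and $t_{l+1}=\min\{1,\ t_l+\frac1{10}\max(d(t_l),\delta)\}$ until $t_N=1$, and let $b_l=B_{t_l}$. Since $d$ is $1$-Lipschitz and there are at most $D+2$ roots,

$$N\le1+11\int_0^1\frac{dt}{\max(d(t),\delta)}\le CD\log(1/\delta).$$

Call $l$ bad if $d(t_l)<\delta$. In this case (5) with $\zeta=\zeta_{t_l}$, used at $t_l$ and $t_{l+1}$, gives $|b_{l+1}-b_l|\le\delta$. Moreover $N\delta\le\varepsilon$ by the choice of $\delta$.

Now let $l$ be good, let $\zeta$ be near, and put $e=t_l-\zeta(0)$. Then $|e|\ge\delta$ and $t_{l+1}-t_l\le|e|/10$. By (5), both $b_l-\zeta$ and $b_{l+1}-\zeta$ are within $|e|/5$ of $e$. The coefficients $\frac12\pm s$ have sum $1$ and modulus below $\frac32$. Hence the last component of $\phi_l$, minus $\zeta$, is within $3|e|/5$ of $e$ and does not vanish. That component is bounded by $6$, so it also differs from every far root. $\square$

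COROLLARY 3.3. *For every real polynomial $P\ne0$ of degree at most $D$ on $\mathbb R^m$, there are at most $\Lambda^C$ charts avoiding $P$ such that each point of $[0,1]^m$ is within $\varepsilon$ of a core in the maximum norm.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Apply the assertion to $\pi P$, and apply Lemma 3.2 to the resulting charts. For real $w$, the segments joining $b_l(w)$ to $b_{l+1}(w)$ cover $[0,1]$, and the bad ones have total length at most $\varepsilon$. So the charts $\phi_l$ with good $l$ have the required property. $\square$

*Proof of Proposition 3.1.* By integrating one variable at a time and scaling, we may assume $m'=1$ and $L=1$. Extend $F$ to $\mathbb R^{m+1}$ by composing it with the projection onto the cube. Then $\Phi$ is $1$-Lipschitz on $\mathbb R^m$. The graph of $F$ has empty interior, so it lies in the zero set of the product $P(x,t,v)$ of its nonzero defining polynomials. This product has degree at most $D^C$.

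Apply Corollary 3.3 to $\pi\pi P$, and then Lemma 3.2 to the polynomial $\pi P$. Let $\phi$ be one of the resulting $\Lambda^C$ charts. For good $l$, the chart $\phi_l$ avoids $\pi P$. By continuity, $F\circ\phi_l$ agrees on $(-1,1)^{m+1}$ with a single holomorphic root $v_l$ of $P^\sharp(\phi_l,\cdot)$. By (S), $|v_l|\le M$ on $\frac34\overline{\mathbb D}{}^{m+1}$. Therefore

$$H(w)=\sum_{l\ \mathrm{good}}\big(b_{l+1}(w)-b_l(w)\big)\int_{-1/2}^{1/2}v_l(w,s)\,ds$$

is holomorphic and bounded by $\Lambda^C$ on $\frac34\mathbb D^m$. For real $w$, its $l$th term is the oriented integral of $F(\phi(w),\cdot)$ from $b_l(w)$ to $b_{l+1}(w)$. Hence $|H(w)-\Phi(\phi(w))|\le\varepsilon$.

By the Cauchy estimates, real Taylor polynomials $(\tilde\phi,\tilde H)$ of degree at most $C\Lambda$ approximate $(\phi,H)$ within $\varepsilon$ on $[-\frac12,\frac12]^m$. Let $W$ be the union, over all charts, of the images of this cube under $(\tilde\phi,\tilde H)$. It is compact and has complexity at most $\Lambda^C$. Every $(\xi,v)\in W$ satisfies $|v-\Phi(\xi)|\le C\varepsilon$, and every $x\in[0,1]^m$ is within $C\varepsilon$ of such a $\xi$. Consequently

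$$\tilde\Phi(x)=\min_{(\xi,v)\in W}\big(v+|x-\xi|\big)$$

is within $C\varepsilon$ of $\Phi$ on $[0,1]^m$. It is $1$-Lipschitz and has complexity at most $\Lambda^C$. Finally replace $\varepsilon$ by $\varepsilon/C$. $\square$

**4. Singular parameters of the primal-dual path.** We can now state the main result.

THEOREM 4.1. *Assume* (A). *For every compact interval $I\subset(\gamma_*,\infty)$,*

$$\dim(\Sigma\cap I)\le n/k.$$

*In particular, $\Sigma$ has measure zero if $k>n$, and $\dim(\Sigma\cap I)=0$ if $k=\infty$.*

It suffices to consider finite $k$. For $\gamma\in I$, $x_0\in\Omega_I$, and small $r>0$, put

$$u(x)=z_\gamma(x_0+rx),\qquad Q=[-1,1]^n.$$

In this section constants may depend on the data, $I$, and $k$, but not on $\gamma$, $x_0$, or $r$. A function on a box is called *simple* if its complexity is at most $|\log r|^C$ and its supremum norm and Lipschitz constant are at most $r^{-C}$. A bounded number of sums, products, positive parts, and fixed polynomial substitutions preserves this property. By Proposition 3.1, a parameter integral of a simple function on a fixed box is within $r^k$ of a simple function.

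LEMMA 4.2. *There are simple functions $\tilde u:Q\to\mathbb R$ and $\tilde p:Q\to\mathbb R^n$ with*

$$|u-\tilde u|+|\nabla u-\tilde p|\le Cr^k.$$

*Proof.* Fix $\vartheta=\vartheta(n)\in(0,1)$ so small that, for harmonic functions bounded by $1$ in the interior of $Q$, the Taylor term of degree $d$ at $0$ is $O(2^{-d})$ in $C^1(\vartheta Q)$. Let $Q_j=\vartheta^{j-k}Q$ for $0\le j\le k$. For small $r$, the cubes $x_0+rQ_0$ lie in a fixed compact subset of $\Omega$.

We construct simple functions $u_j$ with $|u-u_j|\le Cr^j$ on $Q_j$, starting from $u_0=0$. Let $j<k$, and put $\hat u(x)=(\hat y-\psi+\bar\lambda/\gamma)(x_0+rx)$. Then $\Delta(u-\hat u)=r^2\gamma u^+$, and hence on $Q_j$

$$\nabla u(x)=\nabla\hat u(x)+h(x)+r^2\gamma\int_{Q_j}E(x-\xi)u^+(\xi)\,d\xi,\qquad E(x)=\frac{x}{|\partial B_1|\,|x|^n}.\tag{6}$$

Here $h$ is harmonic in the interior of $Q_j$. It is uniformly bounded because all other terms are.

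For $x\in Q_{j+1}$ we make four replacements in (6).

- Replace $\nabla\hat u$ by its Taylor polynomial of degree $k-2$. The error is $O(r^k)$, since $|D^k\hat u|\le Cr^k$.
- Replace $h$ by a Taylor polynomial of degree $O(|\log r|)$, with error $O(r^k)$.
- Replace $|x|$ by $\max(|x|,r^k)$ in $E$. The new kernel is simple and differs from $E$ by $O(r^k)$ in $L^1$.
- Replace $u^+$ by $u_j^+$. This changes the last term by $O(r^{j+2})$.

The integrand is now simple. Proposition 3.1 therefore yields a simple $p_{j+1}$ with $|\nabla u-p_{j+1}|\le Cr^{j+1}$ on $Q_{j+1}$. Applying it again to

$$u(0)+\int_0^1p_{j+1}(tx)\cdot x\,dt$$

gives $u_{j+1}$. After $k$ steps we take $\tilde u=u_k$ and $\tilde p=p_k$. $\square$

The next step adapts Yomdin's argument for near-critical values [15].

LEMMA 4.3. *For $\delta\ge r^k$, the set $\{u(x):x\in Q,\ |\nabla u(x)|\le\delta\}$ can be covered by $|\log r|^C$ intervals of length $\delta$.*

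*Proof.* For a suitable $C_1$, the compact set $W=\{x\in Q:|\tilde p(x)|\le C_1\delta\}$ contains all points in question, and $|\nabla u|\le C\delta$ on $W$. It suffices to cover $\tilde u(W)$.

For $t\in\tilde u(W)$, let $\sigma(t)$ be the lexicographically least point of $W\cap\{\tilde u=t\}$. By the monotonicity theorem [6, Chapter 3], all but finitely many $t\in\tilde u(W)$ have a neighborhood on which each coordinate of $\sigma$ is defined, continuous, and either constant or strictly monotone. The exceptional points are described by a fixed first-order formula, so there are at most $|\log r|^C$ of them.

The rest of $\tilde u(W)$ thus consists of at most $|\log r|^C$ open intervals. On each of these, $\sigma$ is a continuous curve in $W$ with monotone coordinates, and so has length at most $2n$. Along this curve $u$ varies by at most $C\delta$. Since $\tilde u(\sigma(t))=t$ and $|u-\tilde u|\le Cr^k$, the interval has length at most $C\delta$. $\square$

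*Proof of Theorem 4.1.* Fix $x_0\in\Omega_I$. Let $\Sigma(x_0)$ be the set of $\gamma\in I$ for which $z_\gamma$ has a critical zero in $x_0+rQ$. We claim:

(C) *If $J\subset I$ is a closed interval of length at most $\ell$, where $\ell\ge r^{k-1}$, then $\Sigma(x_0)\cap J$ can be covered by $|\log r|^C$ intervals of length $r\ell$.*

Let $\gamma_0=\min J$, let $u(x)=z_{\gamma_0}(x_0+rx)$, and put $\tau(\gamma)=z_{\gamma_0}(x_0)-z_\gamma(x_0)$. Suppose that $\gamma\in J$, $x\in Q$, and that $x_0+rx$ is a critical zero of $z_\gamma$. The first estimate in (2) gives

$$|\nabla u(x)|\le Cr\ell,\qquad |u(x)-\tau(\gamma)|\le Cr\ell.$$

By Lemma 4.3, $\tau(\Sigma(x_0)\cap J)$ is covered by $|\log r|^C$ intervals of length $Cr\ell$. The second estimate in (2) gives $|\tau(\gamma)-\tau(\gamma')|\ge c|\gamma-\gamma'|$. This proves (C).

Keep the cube fixed and apply (C) successively with $\ell=1,r,\dots,r^{k-1}$. It follows that $\Sigma(x_0)$ is covered by $|\log r|^{C}$ intervals of length $r^k$, with a larger $C$. Since $Cr^{-n}$ such cubes cover $\Omega_I$,

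$$N(\Sigma\cap I,r^k)\le r^{-n}|\log r|^C$$

for all small $r$. $\square$

**5. The value functional at regular parameters.** The semismooth Newton method for $(P_\gamma)$, which is Algorithm B of [9], computes $y^{j+1}\in H_0^1(\Omega)$ from

$$-\Delta y^{j+1}+\chi_j\big(\bar\lambda+\gamma(y^{j+1}-\psi)\big)=f,\qquad \chi_j=\chi_{\{\bar\lambda+\gamma(y^j-\psi)>0\}}.\tag{7}$$

Its local superlinear convergence was proved in [10].

THEOREM 5.1. *Assume* (A) *with $k=\infty$. On the open set $(\gamma_*,\infty)\setminus\Sigma$ the following hold.*

(a) *$V$ is of class $C^\infty$.*

(b) *$S_\gamma^\circ$ is a compact $C^\infty$ hypersurface which depends smoothly on $\gamma$.*

(c) *There is $C_\gamma$ such that* (7) *satisfies $\|y^{j+1}-y_\gamma\|_\infty\le C_\gamma\|y^j-y_\gamma\|_\infty^2$ for every $y^j\in L^\infty(\Omega)$.*

*Proof.* We freeze the active set by a change of variables and include translations as parameters, a device due to Angenent [1].

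Let $\gamma_0$ be regular, $z=z_{\gamma_0}$, $\chi=\chi_{\{z>0\}}$, and $p>n+1$. Since $z^+$ is Lipschitz, $z\in W^{3,p}(\Omega)$. By cutting off a smooth approximation of $-\nabla z$, choose $X\in C_c^\infty(\Omega;\mathbb R^n)$ with $X\cdot\nabla z\le0$ in $\Omega$ and $X\cdot\nabla z<0$ on $S_{\gamma_0}^\circ$. Choose a smooth $\kappa:\bar\Omega\to[0,1]$ which vanishes near $S_{\gamma_0}^\circ$ and equals $1$ wherever $X\cdot\nabla z=0$. Then $\mu=\kappa-X\cdot\nabla z$ belongs to $W^{2,p}$ and is positive on $\bar\Omega$.

For $a\in\mathbb R^n$ and $\eta\in\mathcal W=W^{2,p}\cap H_0^1$, set

$$T=\mathrm{id}+\eta X+(1-\kappa)a,\qquad v=z+\kappa\big(\eta+(\gamma^{-1}-\gamma_0^{-1})\bar\lambda\big).$$

For $(\gamma,a,\eta)$ near $(\gamma_0,0,0)$, the map $T$ is a $W^{2,p}$ diffeomorphism of $\bar\Omega$ which is the identity near $\partial\Omega$. The function $v$ has the same sign as $z$ and the boundary values required in (1). Therefore $z_\gamma\circ T=v$ if and only if

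$$\mathcal F(\gamma,a,\eta):=-\big(\Delta(v\circ T^{-1})\big)\circ T+\gamma\chi v-F_\gamma\circ T=0.$$

The first term equals $-\sum_{i,j,l}B_{ji}\partial_j(B_{li}\partial_lv)$ with $B=(DT)^{-1}$. Since $W^{1,p}$ is a Banach algebra, $\mathcal F$ is a $C^\infty$ map into $L^p$. Using $\nabla(\Delta z+F_{\gamma_0})=\gamma_0\chi\nabla z$, we obtain

$$\partial_\eta\mathcal F(\gamma_0,0,0)\eta=-\Delta(\mu\eta)+\gamma_0\chi\kappa\eta-\eta X\cdot\nabla(\Delta z+F_{\gamma_0})=(-\Delta+\gamma_0\chi)(\mu\eta).$$

This is an isomorphism from $\mathcal W$ to $L^p$. The implicit function theorem gives a $C^\infty$ solution $(\gamma,a)\mapsto\eta(\gamma,a)\in\mathcal W$.

(a) Take $a=0$ and change variables by $T$ in the integral defining $V$. We have $y_\gamma\circ T=v+(\psi-\bar\lambda/\gamma)\circ T$ and $z_\gamma^+\circ T=\chi v$. Hence the transformed integrand is a smooth function of $\gamma$ with values in $L^\infty$.

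(b) Fix $x_0\in S_{\gamma_0}^\circ$. For small $a\perp X(x_0)$, the point

$$T(x_0)=x_0+a+\eta(\gamma,a)(x_0)\,X(x_0)$$

belongs to $S_\gamma^\circ$. Near $x_0$, the function $z_\gamma$ decreases strictly in the direction $X(x_0)$. Thus $S_\gamma^\circ$ is locally the graph of $a\mapsto\eta(\gamma,a)(x_0)$, which is smooth in $(\gamma,a)$.

(c) Let $e^j=y^j-y_\gamma$ and $\delta=\|e^j\|_\infty$. Then

$$(-\Delta+\gamma\chi_j)e^{j+1}=\gamma(z_\gamma^+-\chi_jz_\gamma).$$

The right-hand side lies between $0$ and $\gamma\delta\chi_U$, where $U=\{|z_\gamma|\le\delta\}$. Hence $0\le e^{j+1}\le\gamma\delta(-\Delta)^{-1}\chi_U$. Since $\gamma$ is regular, $|U\cap B_\rho(x)|\le C\delta\rho^{n-1}$ for all $x$ and $\rho$. The Green function is bounded for $n=1$ and is at most $C|x-\xi|^{3/2-n}$ for $n\ge2$. Summation over dyadic shells in the latter case gives $(-\Delta)^{-1}\chi_U\le C\delta$. $\square$

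At singular parameters $\ddot V$ need not exist.

PROPOSITION 5.2. *Assume* (A) *and $\bar\lambda=0$. Then $V$ is twice differentiable at $\gamma$ if and only if $S_\gamma^\circ$ has measure zero.*

*Proof.* By [9, Corollaries 3.7 and 4.3], $\dot V(\gamma)=\frac12\|z_\gamma^+\|_{L^2}^2$, and the right and left derivatives $\dot y^r,\dot y^l\in H_0^1(\Omega)$ of the path exist in $L^2$. They satisfy

$$(-\Delta+\gamma\chi_{\{z_\gamma>0\}})\dot y^r=-z_\gamma^+=(-\Delta+\gamma\chi_{\{z_\gamma\ge0\}})\dot y^l.$$

Both are negative in $\Omega$ by the strong maximum principle. Testing each equation with the solution of the other shows that the one-sided derivatives of $\dot V$ differ by

$$\int_\Omega z_\gamma^+(\dot y^l-\dot y^r)=\gamma\int_{S_\gamma^\circ}\dot y^l\,\dot y^r.\qquad\square$$

**6. Paths with prescribed singular parameters.** In this section $\Omega$ is the unit ball of $\mathbb R^n$ and $\bar\lambda=0$. We adapt classical constructions of functions with many critical values [3, 14]. Since the path depends on the obstacle being constructed, a fixed point argument is needed in both cases.

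**6.1. Smooth obstacles.** Theorems 4.1 and 5.1(a) have the following converse.

THEOREM 6.1. *Let $K\subset(0,\infty)$ be nonempty and compact with $\dim K=0$. For every $n$ there are radial data satisfying* (A) *with $k=\infty$ such that $\Sigma=K$ and $\ddot V$ fails to exist on a dense subset of $K$.*

*Proof.* Let $\alpha=\min K$ and $\beta=\max K$. List the bounded components $(a_j,b_j)$, $j\ge1$, of $\mathbb R\setminus K$ in order of nonincreasing length. The points $a_1,\dots,a_j$ are $(b_j-a_j)$-separated. Thus $\dim K=0$ implies

$$b_j-a_j=O(j^{-q})\quad\text{for every }q.\tag{8}$$

Let $J_j$ be the interval of length $1/(8j^2)$ with left endpoint $\frac12+\sum_{a_i>a_j}1/(8i^2)$. These intervals lie in $[\frac12,\frac34]$, do not overlap, and occur in the reverse order of the gaps.

Fix a smooth step function which rises from $0$ to $1$ with positive derivative on $(0,1)$ and is constant on either side. Let $\theta_0$, $\theta_j$, and $\theta_\infty$ be rescaled copies which rise on $(\frac14,\frac38)$, on the middle third of $J_j$, and on $(\frac78,1)$, respectively. Write $r=|x|$, and let $G(r)=\int_r^1s^{1-n}ds$. Fix a smooth radial $f\ge0$, $f\not\equiv0$, supported in $B_{1/4}$.

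For a nonnegative nonincreasing Lipschitz function $g$ on $[\alpha,\beta]$, set

$$\Psi_g=g(\beta)\theta_0+\sum_{j\ge1}\big(g(a_j)-g(b_j)\big)\theta_j+\theta_\infty/G,\qquad \psi_g=G\Psi_g.$$

By (8), $\psi_g\in C^\infty(\bar\Omega)$. It is nonnegative, vanishes on $B_{1/4}$, and equals $1$ on $\partial\Omega$. So (A) holds.

The corresponding $y_\gamma$ is radial. It solves $-\Delta y+qy=f$ with some $0\le q\le\gamma$, and hence $0<y_\gamma\le\hat y$ in $\Omega$. Near $\partial\Omega$ it is harmonic, so there

$$y_\gamma=\tilde g(\gamma)G,\qquad \tilde g(\gamma)=-y_\gamma'(1)=\frac1{|\partial B_1|}\int_\Omega(f-\gamma z_\gamma^+).$$

The function $\tilde g$ is positive on $(0,\infty)$, and strictly decreasing by (2). From (3) we obtain

$$0\le y_\gamma-y_{\gamma'}\le(\gamma'-\gamma)(-\Delta)^{-1}\hat y\qquad(\gamma<\gamma').$$

Thus $\tilde g$ and its Lipschitz constant are bounded by some $L$ independent of $g$.

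Consequently $g\mapsto\tilde g|_{[\alpha,\beta]}$ maps the compact convex set of nonincreasing $L$-Lipschitz functions $[\alpha,\beta]\to[0,L]$ into itself. It is continuous in the supremum norm. Indeed, $g\mapsto\psi_g$ is continuous by dominated convergence, and $\psi\mapsto y_\gamma$ is nonexpansive by the maximum principle. Schauder's theorem gives a fixed point $g$. We write $g$ also for its extension $\tilde g$, and put $\Psi=\Psi_g$.

The function $\Psi$ is nondecreasing from $0$ to $\infty$. Given $\gamma$, let $r_\gamma\in(\frac14,1)$ be the least radius with $\Psi(r_\gamma)=g(\gamma)$. On $[r_\gamma,1]$ we have $g(\gamma)G\le\psi_g$. So $g(\gamma)G$ solves the radial equation there, with the same Cauchy data at $r=1$ as $y_\gamma$. Hence

$$z_\gamma=(g(\gamma)-\Psi)G\quad\text{on }[r_\gamma,1).\tag{9}$$

On $(\frac14,1)$ the quotient $Y=y_\gamma/G$ satisfies $(r^{n-1}G^2Y')'=r^{n-1}G\gamma z_\gamma^+\ge0$, and it is constant near $1$. Thus $Y'\le0$, and $Y\ge g(\gamma)>\Psi$ on $(\frac14,r_\gamma)$. It follows that $z_\gamma>0$ for all $r<r_\gamma$. By (9), $S_\gamma^\circ=\{\Psi=g(\gamma)\}$, and $\gamma$ is singular exactly when $g(\gamma)$ is a critical value of $\Psi$.

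Since $K$ is a null set and $g$ is Lipschitz,

$$g(\gamma)=g(\beta)+\sum_{a_j\ge\gamma}\big(g(a_j)-g(b_j)\big)\qquad\text{for }\gamma\in K.$$

Therefore $\Psi$ equals $g(b_j)$ on the first third of $J_j$ and $g(a_j)$ on the last third. It equals $g(\beta)$ on $[\frac38,\frac12]$ and $g(\alpha)$ on $[\frac34,\frac78]$. The values in $(0,g(\beta))$, $(g(b_j),g(a_j))$, and $(g(\alpha),\infty)$ are taken only where $\Psi'>0$. This shows that $\Sigma\subset K$.

For $\gamma\in\{\alpha,\beta\}\cup\bigcup_j\{a_j,b_j\}$, the set $S_\gamma^\circ$ contains a shell. These parameters are singular, and $\ddot V$ does not exist at them by Proposition 5.2. They are dense in $K$, because $K$ has empty interior. Since $\Sigma$ is closed, $\Sigma=K$. $\square$

Combining Theorems 4.1, 5.1(a), and 6.1 gives the announced characterization.

COROLLARY 6.2. *Fix $n\ge1$. A nonempty compact set $K\subset(0,\infty)$ is the $C^\infty$ singular support of $V$ for some data satisfying* (A) *with $k=\infty$ and $\bar\lambda=0$ if and only if $\dim K=0$.*

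**6.2. Obstacles of finite smoothness.** Finally we show that the exponent in Theorem 4.1 cannot be lowered.

THEOREM 6.3. *Let $2\le k<\infty$, $0<s\le1$, and $s<n/k$. There are data satisfying* (A) *for which $\Sigma$ contains a compact set of Hausdorff dimension $s$. If $k<n$, one can achieve $\Sigma\supset[1,2]$.*

*Proof.* Put $\sigma=2^{-n/s}$, and choose $\rho<\frac12$ with $\sigma<\rho^k$. Let $\omega$ range over the finite words in $2^n$ letters. Starting from $I_\emptyset=[1,2]$, let the $I_{\omega i}$ be equally spaced nonoverlapping closed subintervals of $I_\omega$ of relative length $\sigma$. Their limit set $K$ has Hausdorff dimension $s$, and $K=[1,2]$ if $s=1$. Let $\gamma_\omega=\min I_\omega$.

Let $Q_\emptyset\subset B_{1/4}$ be an open cube of side $r_0$. Let the $Q_{\omega i}$ be the open cubes of side $r_0\rho^{|\omega|+1}$ concentric with the $2^n$ dyadic subcubes of $Q_\omega$. Choose $\theta_\omega\in C_c^\infty(Q_\omega;[0,1])$, equal to $1$ on all $Q_{\omega i}$, as rescaled copies of one function.

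Take $f=1$ and a smooth $\psi_0$ which vanishes on $B_{1/2}$ and is positive on $\partial\Omega$. Let $\mathcal H$ consist of the families $h=(h_\omega)$ such that $h_\omega$ is harmonic on $Q_\omega$ and $|h_\omega|\le M\sigma^{|\omega|}$. This set is convex, and it is compact for locally uniform convergence of each component. Define

$$\psi_h=\psi_0+\sum_\omega\theta_\omega h_\omega.$$

By interior estimates, the terms with $|\omega|=j$ have a sum of order $(\sigma/\rho^k)^j$ in $C^k$. Hence (A) holds.

Fix $p>n$. If $r_0$ is small in terms of $M$, then $\|\psi_h-\psi_0\|_{L^p}\le1$. From $z_\gamma^+\le(\hat y-\psi_h)^+$ and (3) we then obtain

$$\|y_\gamma\|_\infty\le L,\qquad\|y_\gamma-y_{\gamma'}\|_\infty\le L|\gamma-\gamma'|\qquad(\gamma,\gamma'\in[1,2]),$$

with $L$ independent of $M$, $r_0$, and $h$. Fix $M=(L+1)/\sigma$, and require also $r_0^2(1+2M)\le1$.

Let $H_\omega$ be the harmonic function on $Q_\omega$ with boundary values $y_{\gamma_\omega}$. Put $d_\emptyset=H_\emptyset$ and $d_{\omega i}=H_{\omega i}-H_\omega$ on $Q_{\omega i}$. Then

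$$h\mapsto\left(\frac{d_\omega}{\max\{1,\ \|d_\omega\|_\infty/(M\sigma^{|\omega|})\}}\right)_\omega$$

is a continuous map of $\mathcal H$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $h$.

We show by induction that $h_\omega=d_\omega$. This holds for the empty word because $L\le M$. Suppose it holds for $\omega$ and all its prefixes, and let $j=|\omega|$. The sum of the corresponding functions is $H_\omega$, so $|\psi_h-H_\omega|\le2M\sigma^j$ on $Q_\omega$. Let $e=\|y_{\gamma_\omega}-H_\omega\|_{L^\infty(Q_\omega)}$.

To estimate $e$ we need the load to vanish on $Q_\emptyset$. We therefore replace $f=1$ throughout this construction by a fixed smooth $f\ge0$, $f\not\equiv0$, which vanishes on $B_{1/4}$. The preceding steps used only that $f$ is smooth and $\hat y>0$ in $\Omega$, and this remains true. On $Q_\omega$ we now have $|\Delta y_{\gamma_\omega}|\le2(e+2M\sigma^j)$. The maximum principle gives $e\le r_0^2(e+2M\sigma^j)$, and hence $e\le\sigma^j$. A second application gives

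$$\|d_{\omega i}\|_\infty\le\max_{\partial Q_{\omega i}}|y_{\gamma_{\omega i}}-H_\omega|\le(L+1)\sigma^j=M\sigma^{j+1}.$$

Thus $h_{\omega i}=d_{\omega i}$, which completes the induction.

These estimates show that $|z_\gamma|\le(L+1+2M)\sigma^{|\omega|}$ on $Q_\omega$ for all $\gamma\in I_\omega$. Given $\gamma\in K$, choose a nested sequence of intervals $I_\omega$ containing it. The corresponding cubes have a common point $x$, and the cube of level $j$ contains a ball of radius $c\rho^j$ about $x$. Since $\sigma<\rho$, we conclude that $z_\gamma(x)=0$ and $\nabla z_\gamma(x)=0$. Hence $K\subset\Sigma$. $\square$

**REFERENCES**

[1] S. B. ANGENENT, *Nonlinear analytic semiflows*, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp. 91–107.

[2] S. BASU, R. POLLACK, AND M.-F. ROY, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] S. M. BATES AND A. NORTON, *On sets of critical values in the real line*, Duke Math. J., 83 (1996), pp. 399–413.

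[4] G. BINYAMINI AND D. NOVIKOV, *Complex cellular structures*, Ann. of Math. (2), 190 (2019), pp. 145–248.

[5] R. CLUCKERS AND D. J. MILLER, *Stability under integration of sums of products of real globally subanalytic functions and their logarithms*, Duke Math. J., 156 (2011), pp. 311–348.

[6] L. VAN DEN DRIES, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[7] A. FIGALLI, X. ROS-OTON, AND J. SERRA, *Generic regularity of free boundaries for the obstacle problem*, Publ. Math. Inst. Hautes Études Sci., 132 (2020), pp. 181–292.

[8] *Generic regularity for the classical obstacle problem in dimension six*, preprint, arXiv:2612.20733, 2026.

[9] M. HINTERMÜLLER AND K. KUNISCH, *Path-following methods for a class of constrained minimization problems in function space*, SIAM J. Optim., 17 (2006), pp. 159–187.

[10] K. ITO AND K. KUNISCH, *Semismooth Newton methods for variational inequalities of the first kind*, M2AN Math. Model. Numer. Anal., 37 (2003), pp. 41–62.

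[11] S. KIM, *Generic regularity for the classical obstacle problem in dimension five*, preprint, arXiv:2611.39276, 2026.

[12] D. KINDERLEHRER, L. NIRENBERG, AND J. SPRUCK, *Regularity in elliptic free boundary problems I*, J. Analyse Math., 34 (1978), pp. 86–119.

[13] R. MONNEAU, *On the number of singularities for the obstacle problem in two dimensions*, J. Geom. Anal., 13 (2003), pp. 359–389.

[14] H. WHITNEY, *A function not constant on a connected set of critical points*, Duke Math. J., 1 (1935), pp. 514–517.

[15] Y. YOMDIN, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983), pp. 495–515.

[16] Y. YOMDIN, *Semialgebraic complexity of functions*, J. Complexity, 21 (2005), pp. 111–148.

[17] Y. YOMDIN, *Smooth parametrizations in dynamics, analysis, diophantine and computational geometry*, arXiv:1406.1719, 2014.
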